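# ADAPTIVE SET OBSERVERS IN THE COMPETITIVE CASE: COUNTEREXAMPLES AND A SHORT PROOF OF A CORRECTED THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract** − The main theorem of Efimov, Raïssi and Zolghadri on adaptive set observers asserts that the observers are bounded and that, for small gains, they enclose the unknown parameter at all times. Boundedness is proved here in full by a short energy argument. The enclosure assertion is false as stated, so a corrected version is proved. It requires uniformly convergent time averages, a parameter in the interior of its *a priori* box and, for three or more parameters, a condition on the gains that an explicit diagonal choice satisfies. Three counterexamples show that none of these requirements can be dropped. The proofs use no stability theorem for persistently excited systems and no averaging theorem.

## 1. Introduction

An interval observer estimates an unknown quantity by two trajectories that bound it from below and from above. For state estimation, such bounds usually come from cooperativity of the error dynamics [7], [11]. Efimov, Raïssi and Zolghadri [4] combined this technique with adaptive observers (see, e.g., [12]) to bound the unknown parameters of Linear Parameter-Varying (LPV) systems. For a nonnegative output matrix their adaptation loop is competitive rather than cooperative. This case is the subject of their main result, [4, Theorem 1]. The text of the later journal paper [5] was not available to me, and everything below refers to [4].

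The proof in [4], the only one I know, imports two substantial results. Boundedness is derived from an exponential stability estimate for persistently excited systems, a subject that goes back to [1] (see [3] for optimal rates). The enclosure is derived from an averaging theorem on the infinite time interval, of the kind treated in [10]. A backward time argument is then used to pass from $t\to+\infty$ to all $t\ge0$.

In this note both imported results are replaced by direct estimates. Boundedness follows by inspecting one excitation window that ends at a maximum of the energy. Averaging follows by taking a moving average of the estimate, which reduces the question to scalar first order filters.

The ingredients have precedents. The energy identity and the freezing of the estimate over a window are standard for gradient algorithms [8]. Finite window averages appear in [2], [10], and Fridman and Zhang [6] integrate the equation itself over a moving window. The diagonal gain used below is the scaling of Lee and Seung [9].

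The enclosure part of [4, Theorem 1] cannot be proved at its stated strength, because it fails for three independent reasons. The result obtained here is therefore the original boundedness statement together with a corrected enclosure statement.

Section 2 recalls the observer and the original claim. Section 3 gives the two estimates. The theorem, its proof and the counterexamples are in Section 4.

## 2. Problem statement

Vector inequalities are elementwise. As in [4], $A\prec B$ means $A_{ij}\le B_{ij}$ for all $i,j$, while $>$ and $\ge$ between symmetric matrices refer to quadratic forms. The Euclidean and induced norms are denoted by $|\cdot|$, and $\|f\|=\sup_{t\ge0}|f(t)|$.

The plant is
$$\dot x=A(\rho(t))x+B(\rho(t))u+\phi(y)+G(y)\theta,\qquad y=Cx,\qquad y_v=y+v, \tag{1}$$
where $\phi$ and $G$ are locally Lipschitz and the constant $\theta\in\mathbb R^q$ is unknown. Bounds $\theta_m\le\theta\le\theta_M$, $A_m\prec A(\rho)\prec A_M$ and $B_m\prec B(\rho)\prec B_M$ are given. Throughout, a trajectory of (1) is fixed along which $x,u,v,\rho$ are measurable and stay in compact sets.

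For $o\in\{m,M\}$ and a gain $\Gamma_o=\Gamma_o^\top>0$, the observer of [4] is
$$\dot\zeta_o=A_o\zeta_o+B_ou+\phi(y_v)+L_o(y_v-C\zeta_o),\qquad \dot\Omega_o=(A_o-L_oC)\Omega_o-G(y_v), \tag{2}$$
$$\dot{\hat\theta}_o=-\Gamma_oH_o^\top(H_o\hat\theta_o+e_o),\qquad H_o=C\Omega_o,\quad e_o=y_v-C\zeta_o. \tag{3}$$
Note that $H_o$ and $e_o$ do not depend on $\Gamma_o$. The standing hypotheses of [4, Theorem 1] are the following.

**Assumption 1.** *The matrices $A_o-L_oC$ are Hurwitz and cooperative (their off-diagonal entries are nonnegative), and $0\prec G(y_v)$. The signals $H_o^\top$ are persistently exciting (PE): for some $\ell,\vartheta>0$,*
$$\int_t^{t+\ell}H_o^\top H_o\,ds\ge\vartheta I,\qquad t\ge0.\qquad\square$$

Put $P_o=H_o^\top H_o$ and $a_o=-H_o^\top e_o$. When the limits exist, let
$$R_o=\lim_{T\to\infty}\frac1T\int_0^TP_o\,dt,\qquad b_o=\lim_{T\to\infty}\frac1T\int_0^Ta_o\,dt. \tag{4}$$
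Summing the PE inequality over consecutive windows gives $R_o\ge(\vartheta/\ell)I$.

Label one observer "$+$" and the other "$-$". The choices $(+,-)=(m,M)$ and $(+,-)=(M,m)$ correspond to cases (ii).a and (ii).b of [4, Theorem 1]. In both cases the main hypothesis reads
$$\hat\theta_+(0)=\theta_M,\quad \hat\theta_-(0)=\theta_m,\quad w_+:=R_+^{-1}b_+-\theta_M>0,\quad w_-:=\theta_m-R_-^{-1}b_->0, \tag{5}$$
and the desired enclosure is
$$\hat\theta_-(t)\le\theta\le\hat\theta_+(t). \tag{6}$$

Under assumption 1, part (i) of [4, Theorem 1] states that the solutions of (2), (3) are bounded. Part (ii) is the following.

**Original claim.** *Let $0\prec C$, $v\equiv0$, $\Omega_o(0)=0$ and $\zeta_+(0)\le x(0)\le\zeta_-(0)$. Let the limits (4) exist and let (5) hold. Then there is a matrix $\bar\Gamma$ such that (6) holds for all $t\ge0$ whenever $0\prec\Gamma_o\prec\bar\Gamma$.*

The claim is vacuous unless $\bar\Gamma$ admits some positive definite gain. In that case it also admits $\gamma I$ for all small $\gamma>0$.

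## 3. Preliminaries

Dropping the index, write (3) as
$$\dot z=-\Gamma H^\top(Hz+e)=\Gamma(a-Pz),\qquad \Gamma=\Gamma^\top>0. \tag{7}$$
In this section $H$ and $e$ are measurable, $\|H\|,\|e\|\le k$, and $H^\top$ is PE. Since (7) is linear, its solutions exist for all $t\ge0$.

*A. Persistency of excitation*

**Lemma 1.** *Every solution of (7) is bounded.*

**Proof.** Let $r=Hz+e$ and $W=z^\top\Gamma^{-1}z$. Then
$$\dot W=-2r^\top Hz=|e|^2-|r|^2-|Hz|^2.$$
Let $t$ maximize $W$ on an arbitrary interval $[0,t_1]$. If $t\le\ell$, then $W(t)\le W(0)+k^2\ell$.

Otherwise $W(t)\ge W(t-\ell)$, so on the window $J=[t-\ell,t]$
$$\int_J\big(|r|^2+|Hz|^2\big)\,ds\le k^2\ell.$$
By the Cauchy–Schwarz inequality, $|z(t)-z(s)|\le|\Gamma|k\int_J|r|\le|\Gamma|k^2\ell$ for $s\in J$. The PE condition and the triangle inequality in $L^2(J)$ now give
$$\sqrt\vartheta\,|z(t)|\le\Big(\int_J|H(s)z(t)|^2ds\Big)^{1/2}\le k\sqrt\ell\,\big(1+|\Gamma|k^2\ell\big).$$
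In both cases the maximum of $W$ has a bound independent of $t_1$. ∎

*B. Moving averages*

For a function $f$ write $f_T(t)=T^{-1}\int_t^{t+T}f(s)\,ds$.

**Lemma 2.** *Suppose that $\mu(T):=\|a_T-b\|+\|P_T-R\|\to0$ as $T\to\infty$, for constant $b$ and $R=R^\top>0$. Fix $z(0)$, and let $\bar z$ solve $\dot{\bar z}=\Gamma(b-R\bar z)$ with $\bar z(0)=z(0)$. Then $\|z-\bar z\|\to0$ as $|\Gamma|\to0$.*

**Proof.** Below, $c$ denotes constants independent of $\Gamma$ and $T$. First,
$$\dot\eta=\Gamma(f-R\eta)\quad\Longrightarrow\quad\|\eta\|\le c\big(|\eta(0)|+\|f\|\big). \tag{8}$$
Indeed, write $R^{1/2}\Gamma R^{1/2}=Q^\top\mathrm{diag}(\lambda_i)Q$ with $Q$ orthogonal and $\lambda_i>0$. In the variables $\xi=QR^{1/2}\eta$ and $\psi=QR^{-1/2}f$, the equation becomes $\dot\xi_i=\lambda_i(\psi_i-\xi_i)$. Hence $\|\xi_i\|\le\max\{|\xi_i(0)|,\|\psi_i\|\}$, which proves (8).

By lemma 1, $N=1+\|z\|$ is finite. Since $|\dot z|\le k^2|\Gamma|N$,
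$$|z(s)-z_T(t)|\le k^2T|\Gamma|N,\qquad t\le s\le t+T. \tag{9}$$
The moving average of (7) is
$$\dot z_T=\Gamma(b-Rz_T+f),\qquad f=(a_T-b)+(R-P_T)z_T+\big[P_Tz_T-(Pz)_T\big].$$
The square bracket is the mean of $P(s)(z_T(t)-z(s))$ over $s\in[t,t+T]$. Thus (9) gives $\|f\|\le(\mu(T)+k^4T|\Gamma|)N$. Applying (8) to $\eta=z_T-\bar z$, and using (9) to bound $\eta(0)$ and $z-z_T$, we get
$$\|z-\bar z\|\le\delta N,\qquad\delta=c\big(\mu(T)+T|\Gamma|\big).$$
Applying (8) to $\bar z$ gives $N\le c+\|z-\bar z\|$. Therefore $\|z-\bar z\|\le c\delta/(1-\delta)$ whenever $\delta<1$. For $T=|\Gamma|^{-1/2}$ we have $\delta\to0$ as $|\Gamma|\to0$. ∎

## 4. Interval parameters estimation

*A. The competitive case*

Lemma 2 requires the limits (4) to be uniform in the starting time.

**Assumption 2.** *For $o\in\{m,M\}$, $\|(a_o)_T-b_o\|+\|(P_o)_T-R_o\|\to0$ as $T\to\infty$.* □

This holds, for instance, if $H_o$ and $e_o$ converge, or are asymptotically periodic or almost periodic.

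**Theorem 1.** *Let assumption 1 hold. Then:*

(i) *the solutions of (2), (3) are bounded for all initial conditions and all gains $\Gamma_o=\Gamma_o^\top>0$.*

*Fix the initial conditions, and let assumption 2 and (5) hold as well. Then there is $\bar\gamma>0$ such that, whenever $|\Gamma_m|,|\Gamma_M|\le\bar\gamma$:*

(ii) *the enclosure (6) holds for all sufficiently large $t$;*

(iii) *the enclosure (6) holds for all $t\ge0$, provided that $\theta_m<\theta<\theta_M$ and*
$$e^{-\Gamma_oR_ot}w_o\le w_o,\qquad t\ge0,\quad o\in\{m,M\}. \tag{10}$$

*Moreover:*

(iv) *if $0\prec C$ and $\Omega_o(0)=0$, then (10) is satisfied*

  a. *by every gain $0\prec\Gamma_o$, when $q\le2$;*

  b. *by $\Gamma_o=\gamma\,\mathrm{diag}\big(w_{o,i}/(R_ow_o)_i\big)$ with any $\gamma>0$, for every $q$.*

**Proof.** (i) The equations (2) are Hurwitz linear systems with bounded inputs. Hence $\zeta_o$, $\Omega_o$, $H_o$ and $e_o$ are bounded, and lemma 1 bounds $\hat\theta_o$.

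(ii), (iii) Put $g_o(t)=w_o-e^{-\Gamma_oR_ot}w_o$. By (5), the averaged solutions in lemma 2 are $\theta_M+g_+$ and $\theta_m-g_-$. Take $\epsilon>0$ smaller than all entries of $w_\pm$. If $\theta_m<\theta<\theta_M$, take it also smaller than all entries of $\theta_M-\theta$ and $\theta-\theta_m$. Lemma 2 provides $\bar\gamma$ such that, for all $t\ge0$,
$$\hat\theta_+(t)\ge\theta_M+g_+(t)-\epsilon\mathbf 1,\qquad\hat\theta_-(t)\le\theta_m-g_-(t)+\epsilon\mathbf 1,$$
where $\mathbf 1$ is the vector of ones.

The matrix $S=\Gamma_oR_o$ is similar to $R_o^{1/2}\Gamma_oR_o^{1/2}$, so it is diagonalizable with positive eigenvalues. Thus $g_o(t)\to w_o>\epsilon\mathbf 1$, which gives (ii). Condition (10) says that $g_o\ge0$, which gives (iii).

(iv) Cooperativity of (2), with $0\prec G$ and $\Omega_o(0)=0$, implies $\Omega_o\prec0$. Hence $H_o\prec0$ and $0\prec R_o$.

In case a we have $0\prec S$, and $S$ has at most two distinct eigenvalues. Fix $t\ge0$. Let $\alpha+\beta\lambda$ be the secant of $\lambda\mapsto1-e^{-\lambda t}$ at these eigenvalues, or the tangent if there is only one. This function is nondecreasing, concave and zero at the origin, so $\alpha,\beta\ge0$. Consequently $g_o(t)=(\alpha I+\beta S)w_o\ge0$.

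In case b the gain is well defined and positive definite, since $R_o$ has nonnegative entries and a positive diagonal. It satisfies $Sw_o=\gamma w_o$, so $g_o(t)=(1-e^{-\gamma t})w_o\ge0$. ∎

**Remark 1.** The threshold $\bar\gamma$ may depend on the trajectory and the initial conditions, but not on the condition numbers of the gains. If all entries of $\bar\Gamma$ equal $\bar\gamma/q$, then $0\prec\Gamma_o\prec\bar\Gamma$ implies $|\Gamma_o|\le\bar\gamma$. For $q\le2$, the original claim therefore holds with its whole range of gains once assumption 2 and $\theta_m<\theta<\theta_M$ are added. Its hypotheses $v\equiv0$ and $\zeta_+(0)\le x(0)\le\zeta_-(0)$ are not needed, the noise being included in $a_o$ and $P_o$. □

**Remark 2.** Part (i) also proves part (i) of [4, Theorem 2]. The state bounds of [4, Theorem 3] use the original claim only through (6) for all $t\ge0$. They remain valid when (6) is supplied by part (iii) above. □

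*B. Counterexamples to the original claim*

The three examples belong to one family. Take a constant matrix $0\prec G$ of rank $q$, a vector $\kappa>0$ in $\mathbb R^q$ and a bounded scalar input $u$ with mean value $1$. Let
$$A=A_o=-I,\quad C=I,\quad L_o=0,\quad\phi=0,\quad B(\rho)=\rho\,G\kappa\ \ (|\rho|\le1),\quad B_M=-B_m=G\kappa.$$
Consider the trajectory $\rho\equiv0$, $\theta=0$, $x\equiv0$, $v\equiv0$, and start the observers at $\zeta_o(0)=0$, $\Omega_o(0)=0$, $\hat\theta_m(0)=\theta_M$, $\hat\theta_M(0)=\theta_m$.

Put $R=G^\top G$ and $h(t)=1-e^{-t}$, and let $\dot\sigma=u-\sigma$ with $\sigma(0)=0$. Then $H_o=-hG$ and $e_m=-e_M=\sigma G\kappa$. Assumption 1 holds, and
$$\dot{\hat\theta}_m=h\,\Gamma_mR\,(\sigma\kappa-h\hat\theta_m). \tag{11}$$
Since $h\to1$ and the bounded function $\sigma=u-\dot\sigma$ has mean value $1$, we get $R_o=R$ and $R^{-1}b_m=-R^{-1}b_M=\kappa$.

Thus every hypothesis of the original claim holds with $(+,-)=(m,M)$ as soon as $-\kappa<\theta_m\le0\le\theta_M<\kappa$. The claim then predicts $\hat\theta_m(t)\ge0$ for all $t\ge0$. Replacing $u$ by $-u$ exchanges the roles of the two observers, so each example refutes the case $(+,-)=(M,m)$ too.

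**Example 1** (condition (10) cannot be dropped). Let $q=3$, $u\equiv1$ and
$$G=\begin{bmatrix}1&0&0\\1&1&0\\0&1&1\\0&0&1\end{bmatrix},\qquad\theta_M=-\theta_m=\begin{bmatrix}1\\1\\1\end{bmatrix},\qquad\kappa=\begin{bmatrix}2\\2\\41\end{bmatrix}.$$
Assumption 2 holds, $\theta$ is the center of the box, and $w_+=[1\ 1\ 40]^\top$. Take $\Gamma_m=\gamma I$ with any $\gamma>0$. Since $\sigma=h$, equation (11) gives
$$\hat\theta_m=\kappa-e^{-\tau R}w_+,\qquad\tau=\gamma\int_0^th^2\,ds,$$
and $\tau$ ranges over $[0,\infty)$. Here $R=2I+K$, where
$$K=\begin{bmatrix}0&1&0\\1&0&1\\0&1&0\end{bmatrix},\qquad K^3=2K,\qquad e^{-K}=I-\frac{\sinh\sqrt2}{\sqrt2}K+\frac{\cosh\sqrt2-1}{2}K^2.$$
We have $\cosh\sqrt2>2$, $\sinh\sqrt2<1.5\sqrt2$ and $e^2<8$. At $\tau=1$ the first component is therefore
$$\hat\theta_{m,1}=2-e^{-2}\Big[1-\frac{\sinh\sqrt2}{\sqrt2}+\frac{41}{2}\big(\cosh\sqrt2-1\big)\Big]<2-\frac{20}{8}<0.$$
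The upper estimate starts above $\theta$ and converges to a point above $\theta$, yet one component falls below $\theta$ on the way. This happens for every $\gamma>0$, so the backward time step in [4] is invalid. □

**Example 2** (assumption 2 cannot be dropped). Let $q=1$, $G=1$, $\kappa=2$ and $\theta_M=-\theta_m=1$. Let $u=-1$ on the intervals $J_j=[j^3,j^3+j]$, $j\ge1$, and $u=1$ elsewhere. These intervals have density zero, so $u$ has mean value $1$. The parameter is interior and (10) holds.

Fix any $\Gamma_m>0$. By lemma 1, $\hat\theta_m$ is bounded. On the second half of $J_j$ we have $h\to1$ and $\sigma\to-1$ uniformly as $j\to\infty$. There (11) reads
$$\dot{\hat\theta}_m=-\Gamma_m(\hat\theta_m+2)+o(1).$$
The lengths of these half intervals tend to infinity, so $\hat\theta_m(j^3+j)\to-2$. With the limits (4) alone, (6) can thus fail at arbitrarily late times for every gain. □

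**Example 3** (the condition $\theta_m<\theta<\theta_M$ cannot be dropped). Let $q=1$, $G=1$, $\kappa=2$, $\theta_m=-1$ and $\theta_M=0=\theta$. Let $u=-1$ on $[0,1]$ and $u=1$ afterwards. Assumption 2 and (10) hold. On $[0,1]$ we have $\sigma=-h$, so for every $\Gamma_m>0$
$$\hat\theta_m(t)=-2+2\exp\Big(-\Gamma_m\int_0^th^2\,ds\Big)<0,\qquad0<t\le1.\qquad\square$$

## 5. Conclusion

Boundedness of the adaptive set observers of [4] follows, under the original hypotheses, from one energy identity on one excitation window. The enclosure claimed there does not hold in general. When the time averages converge uniformly, a moving average argument gives it after a transient, for all small gains. It holds from the initial time if, in addition, the parameter is interior and the gains satisfy (10). In the competitive case, (10) is automatic for one or two parameters and is met by a diagonal gain in every dimension.
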